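# Optimal Competitive Ratios for Multi-period Multi-class Packing Problems with Unannounced Deliveries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear multi-class multi-period packing problem (LMMP) with bandit feedback when only part of the inventory is on hand at the start. An adversary chooses when the rest is delivered and in what amounts, while the arrivals remain i.i.d. We determine the fraction of the clairvoyant reward that a policy can secure. It depends on one number $\Lambda$, given in closed form by the initial stocks and the graph recording which resources are consumed together. The optimal competitive ratio is of constant order when $\Lambda$ is bounded, and equals $(1+o(1))\ln\Lambda/\Lambda$ as $\Lambda\to\infty$. In particular, if the horizon is $T$, every resource starts with $T/N$ units, and the graph has maximum degree $\Delta\ge1$, the ratio is

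$$\frac{1+o(1)}{1-2^{-\Delta}}\cdot\frac{\ln\ln N}{\ln N}.$$

A constant ratio is attainable exactly when the resources with initial stock of order $T$ form a vertex cover of the graph.

## 1. Introduction

In LMMP, introduced by Kim, Iyengar and Zeevi (2023), a decision-maker serves arrivals from $J$ classes with $m$ limited resources. Mean rewards and consumptions are unknown linear functions of the contexts. Kim et al. motivate the model by inventory supplied at several dates: only an initial stock $B_1$ is visible, and it later grows to $B$. Their algorithm is nevertheless given the rate $\rho=B/T$, and it paces consumption along the line $t\rho$. They point out that regret becomes linear in $T$ without $\rho$, which leaves the size of the loss undetermined. We ask: *How much of the optimal reward can be secured when deliveries are unannounced and stock cannot be used before it arrives?*

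The difficulty comes from resources that are consumed together. A late delivery of one resource may enable a valuable action that also needs a second resource, so the second should be held in reserve. But there is only one arrival per round, and a reserve held for too long cannot be sold. The outcome therefore depends on how scarce each resource is and on how scarce its partners are.

This paper makes the following contributions.

- We define the *exposure* $\Lambda$ of an inventory system and show that it determines the optimal competitive ratio, including the leading constant (Corollary 5.3). The result is uniform over all graphs and all initial stocks.
- We give a policy, `FAR` (Forecast And Release), that attains this ratio under bandit feedback, with an additive loss of order $\sqrt T\log T$ (Theorem 5.1).
- We show that no policy does better, even if it knows the demand model and the final rate $\rho$ (Theorem 5.2).

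The Appendix contains complete proofs.

## 2. Related Works

Bandits with knapsacks (Badanidiyuru et al., 2018) and their linear contextual version (Agrawal & Devanur, 2016) have a fixed budget. Sublinear regret is also possible when the learner's own actions restock the inventory (Kumar & Kleinberg, 2022) and, in online linear programming, when deliveries are i.i.d. (Chen et al., 2026).

Two papers on adversarial deliveries are closest to ours. Yang et al. (2024) obtain the ratio $1/N$ in our notation, which is optimal when demand is also adversarial. It is the best general guarantee in terms of initial stock that we know of. Kang, Liu and Udwani (2025) consider the four combinations of stochastic or adversarial demand and supply, and give lossless large-inventory reductions for three. For stochastic demand with adversarial supply, they rule out such a reduction through an upper bound of $4/5$, in a model that allows non-identical request distributions. We determine the ratio in this remaining case for i.i.d. demand. Online packing methods (Buchbinder & Naor, 2009) lose factors logarithmic in the number of constraints and the range of the coefficients. Our ratio has neither loss.

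Several of our tools have precedents. Both Yang et al. and Kang et al. batch deliveries. Balseiro, Kroer and Kumar (2023) use time-varying spending targets when the *horizon* is unknown, and a bound of the shape $\log\log/\log$ appears in their work. Escalating rewards are the standard hard instance for one-way trading (El-Yaniv et al., 2001). Lemma 4.2 follows the optimistic primal-dual method of Agrawal and Devanur (2016). Lemma 4.3 belongs to the family of $1-1/e$ guarantees for diminishing returns (Devanur & Jain, 2012; Patton, 2025). The new ingredients are the exposure, the supply forecast and its analysis, and the matching delivery schedules.

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. Inequalities, minima $\wedge$ and maxima $\vee$ act coordinatewise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3. Linear Multi-period Packing with Deliveries

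In round $t\in[T]$ the decision-maker sees an arrival $\xi_t$, consisting of a class $j\in[J]$ and contexts $x_1,\dots,x_K\in[0,1]^d$. Action $a\in[K]$ has mean reward and mean consumption

$$u_a(\xi)=\theta^{(j)\top}x_a,\qquad b_a(\xi)=W^{(j)\top}x_a,$$

where $\theta^{(j)}\in[0,1]^d$ and $W^{(j)}\in[0,1]^{d\times m}$ are unknown. Action $0$ skips the arrival, earning and consuming nothing. Only the outcome of the chosen action is observed. The horizon $T$ is known.

A *schedule* is a sequence $B_1\le\dots\le B_T$ in $\mathbb R^m$, where $B_t$ is the total supply received by the start of round $t$. It is fixed in advance, and $B_t$ is revealed in round $t$. A policy is *feasible* if its consumption in rounds $1,\dots,t$ is almost surely at most $B_t$ for every $t$.

**Assumption 1** (Bounded i.i.d. demand). Each arrival is drawn from the same unknown distribution, independently of the past. Realized rewards lie in $[0,1]$ and realized consumptions in $[0,1]^m$. Given the past, the arrival and the action, they have the means above.

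**Assumption 2** (Initial stock). $B_1(r)\ge Te^{-L_r}$ for known scarcities $L_r\ge0$. We put $N=\max_r e^{L_r}$.

**Assumption 3** (Bundling graph). There is a known graph $G$ on $[m]$ such that the support of every $b_a(\xi)$ is a clique of $G$.

The complete graph always satisfies Assumption 3. No non-degeneracy of the contexts is required.

A *rule* $\pi$ maps each arrival to a distribution over actions. Let $u(\pi)$ and $b(\pi)$ be its expected reward and consumption in one round. The benchmark is an oracle that knows the demand model and the whole schedule:

$$OPT=\sup\Big\{\sum_{t=1}^T u(\pi_t):\ \sum_{s\le t}b(\pi_s)\le B_t\ \text{ for all }t\Big\}.$$

No feasible policy earns more in expectation. The optimal competitive ratio $c^\star(G,L)$ is the supremum of those $c$ such that, for every $J,d,K$, some feasible policy earns at least $c\cdot OPT-o(T)$ in expectation, uniformly over demand models and schedules.

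We use the fixed-budget values

$$V(y)=\sup\{u(\pi):b(\pi)\le y\},\qquad P(\ell,z)=\ell\,V(z/\ell).$$

Since rules can be mixed, $V$ is concave. The function $P$ is positively homogeneous and nondecreasing in both arguments. Any collection of at most $\ell$ rules with total consumption at most $z$ has total reward at most $P(\ell,z)$. Playing a rule with probability $1/N$ in each round needs only the initial stock, so

$$OPT\ge TV(\mathbf 1)/N.\tag{1}$$

For a resource $r$, list the scarcities of its neighbors as $L_{r,1}\ge L_{r,2}\ge\cdots$, padded with zeros. The **exposure** is

$$\Lambda=\max_{r\in[m]}\,(L_r\wedge\Lambda_r),\qquad\text{where}\quad \Lambda_r=\sum_{i\ge1}2^{-i}L_{r,i}.\tag{2}$$

## 4. Proposed Method

The policy keeps a forecast of the supply of each resource. It releases a sizable share of a resource only when the forecast of that resource, or of a neighbor, is revised.

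### 4.1. Proposed Forecast

Let $\bar\Lambda=\Lambda\vee\Lambda_\circ$ and set

$$g=\lceil\sqrt{\ln\bar\Lambda}\,\rceil,\quad H=g^2,\quad R=\Big\lceil\frac{\bar\Lambda}{H^4}\Big\rceil,\quad D=\Big\lceil\frac{2\bar\Lambda}{\ln R}\Big\rceil,\quad Q=\Big\lceil\frac{D+1}{H}\Big\rceil,\quad n=\lceil N\rceil.$$

Here $\Lambda_\circ$ is an absolute constant, large enough that $R\ge H\ge4$ always holds. We assume that $nR^{D+2}$ divides $T$. Otherwise we skip fewer than $nR^{D+2}$ initial rounds, at a cost that does not grow with $T$.

Let $v_k=TR^{-k}$. For $0\le k\le D+1$, *block* $k$ is the set of rounds $I_k=(T-v_k,\,T-v_{k+1}]$. The last $v_{D+2}$ rounds form the *final phase*. Define the *usable supply* by

$$S_0=B_{T-v_1},\qquad S_k=B_{T-v_{k+1}}\wedge\big(S_{k-1}+|I_k|\mathbf 1\big).$$

The sequence $S_k$ is nondecreasing. By induction, the oracle's consumption through block $k$ is at most $S_k$.

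At the end of block $k\le D$, the forecast of resource $r$ becomes

$$F_k(r)=\begin{cases}(1+1/H)\,S_k(r)&\text{if }H\text{ divides }k\quad(\textit{reset}),\\ R\,S_k(r)&\text{otherwise, if }S_k(r)>F_{k-1}(r)\quad(\textit{overrun}),\\ F_{k-1}(r)&\text{otherwise.}\end{cases}\tag{3}$$

In the first two cases $r$ is *revised* at $k$. In all cases $F_k\ge S_k$. An *epoch* runs from one reset up to the next, so there are $Q$ epochs.

**Lemma 4.1** (Number of revisions). *If $\Lambda_r\le\bar\Lambda$, then the number of blocks $k\le D$ with a reset or an overrun of a neighbor of $r$ is at most*

$$\nu=(1+2^{1-g})\frac{\bar\Lambda}{\ln R}+H+(g+1)Q.$$

The weights $2^{-i}$ in (2) come from this lemma. To keep overrunning, a neighbor must grow $R$-fold each time, while the remaining horizon shrinks $R$-fold per block. Its supply stops mattering when it reaches the remaining horizon, and on a logarithmic scale the two meet halfway. The next neighbor can then use only half of its own remaining gap.

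### 4.2. Proposed Algorithm

The algorithm has two subroutines. The first learns while spending a fixed budget.

**Lemma 4.2** (Fixed budget). *Let $\ell\ge1$ be an integer, $z>0$ a budget vector, and $Z=1\vee(\ell/\min_r z(r))$. There is an $\ell$-round policy $\mathrm{Pack}(\ell,z)$ that consumes at most $z$ and has expected reward at least*

$$P(\ell,z)-O\big(Zd\sqrt{J\ell}\,\ln(2mJ\ell)\big).$$

The second spreads each delivery evenly over the remaining time. Consider $n$ periods of $h$ rounds, with cumulative supplies $0<C_1\le\dots\le C_n$ at their starts. With $C_0=y_0=0$, define the spending rates

$$y_i=y_{i-1}+\frac{C_i-C_{i-1}}{h(n-i+1)}.\tag{4}$$

Call nonnegative rates $w_1,\dots,w_n$ *affordable* if $h(w_1+\dots+w_i)\le C_i$ for all $i$.

**Lemma 4.3** (Even spreading). *The rates (4) are affordable. Suppose that no action uses two resources from $U=\{r:C_1(r)<nh\}$. Then all affordable rates $w$ satisfy*

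$$\sum_{i}V(y_i)\ge(1-1/e)\sum_iV(w_i).$$

Call $r$ *active* at $k$ if $r$ or a neighbor of $r$ is revised at $k$. The budget released after block $k$ is

$$z_k(r)=\begin{cases}c\,F_k(r)&r\text{ active at }k,\\ c\,T/(NH)&\text{otherwise,}\end{cases}\qquad c=\frac{1-1/R}{(1+1/H)\nu+Q+RH(H+1)}.\tag{5}$$

The small budget for inactive resources pays for exploration.

**Algorithm 1: Forecast And Release (`FAR`)**

1. Skip block $0$.
2. For $k=0,\dots,D$: at the end of block $k$, compute $F_k$ and $z_k$. Run $\mathrm{Pack}(|I_{k+1}|,z_k)$ in block $k+1$.
3. Divide the final phase into $n$ periods of length $h=v_{D+2}/n$. In the first round $t$ of period $i$, set $C_i=B_t/R$, compute $y_i$ by (4), and run $\mathrm{Pack}(h,hy_i)$.

## 5. Competitive Analysis

**Theorem 5.1** (Guarantee of `FAR`). *Under Assumptions 1–3, `FAR` is feasible for every schedule. Its expected reward is at least*

$$c\,(1-1/R)\,OPT-O\big(N^{3/2}d\sqrt{JT}\,\ln(2mJT)\big).$$

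*The factor $c(1-1/R)$ is $\Theta(\ln\bar\Lambda/\bar\Lambda)$, and it equals $(1-o(1))\ln\Lambda/\Lambda$ as $\Lambda\to\infty$.*

**Theorem 5.2** (Impossibility). *As $\Lambda\to\infty$, we have $c^\star(G,L)\le(1+o(1))\ln\Lambda/\Lambda$. This holds with one class, deterministic contexts and outcomes, and two resources per action. It holds even if the policy is told the demand model and $B_T$.*

Together with $c^\star\le1$, these theorems answer the question of Section 1.

**Corollary 5.3** (Optimal ratio). *For every graph $G$ and every $L$,*

$$c^\star(G,L)=\Theta\Big(\frac{\ln(2+\Lambda)}{1+\Lambda}\Big).$$

*As $\Lambda\to\infty$, uniformly in $m$, $G$ and $L$,*

$$c^\star(G,L)=(1+o(1))\frac{\ln\Lambda}{\Lambda}.$$

The oracle of Kim et al. uses rules that depend only on the class. Restricting our oracle in this way can only lower $OPT$, and it changes nothing on the instances of Theorem 5.2. Both theorems therefore hold for that benchmark too.

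Theorem 5.1 rests on two lemmas.

**Lemma 5.4** (Feasibility). *`FAR` never consumes stock that has not been delivered.*

**Lemma 5.5** (Value of the released budgets). *For every schedule,*

$$\sum_{k=0}^DP(|I_{k+1}|,z_k)+\sum_{i=1}^nhV(y_i)\ge c\,(1-1/R)\,OPT.$$

To prove Lemma 5.5, we charge each action of the oracle to the most recent revision of a resource that it uses. The release following that revision can reproduce a fraction $c$ of everything charged to it. By the final phase, the resources that can still run out are pairwise non-adjacent, so Lemma 4.3 applies.

## 6. Special Cases

**Equal stocks.** If every $L_r$ equals $\ln N$, then $\Lambda=(1-2^{-\Delta})\ln N$, which gives the formula in the abstract. With $m\ge2$ resources and unrestricted bundles, the leading constant is $1/(1-2^{1-m})$. For $m=2,3,4$ it is $2$, $4/3$ and $8/7$.

**What to stock in advance.** Let $\Lambda_e$ be the maximum of $L_r\wedge L_s$ over edges $\{r,s\}$, or $0$ if there are none. Since $L_{r,1}/2\le\Lambda_r\le L_{r,1}$, we have $\Lambda_e/2\le\Lambda\le\Lambda_e$. Along any family of systems, the ratio therefore stays bounded away from zero exactly when, for some fixed $\epsilon>0$, the resources with $e^{-L_r}\ge\epsilon$ form a vertex cover. All other resources may be arbitrarily scarce.

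**What causes the decay.** The ratio tends to zero only if resources are consumed together and delivered separately.

**Proposition 6.1.** *If $G$ has no edges, then $c^\star(G,L)\ge1-1/e$. For any $G$, the optimal ratio over schedules of the form $B_t=\beta_tB_1$, with scalar $\beta_t$, is at least $(1-1/e)/4$.*

## 7. Conclusion

With unannounced deliveries, the attainable share of the clairvoyant reward in LMMP is asymptotically $\ln\Lambda/\Lambda$, and bandit feedback does not reduce it. `FAR` is tuned for this limit, which it approaches slowly, and we do not claim that its additive term is optimal. For bounded $\Lambda$ we have determined the ratio only up to a constant factor. Its exact value remains open, even for one resource.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Agrawal, S. and Devanur, N. Linear contextual bandits with knapsacks. NeurIPS, 2016.
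- Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *JACM*, 2018.
- Balseiro, S., Kroer, C., and Kumar, R. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2023.
- Buchbinder, N. and Naor, J. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.
- Chen, Y., Zhou, Y., Mo, B., Ying, J., Ruan, Y., and Ye, Z. Online linear programming with replenishment. arXiv:2601.14629, 2026.
- Devanur, N. and Jain, K. Online matching with concave returns. STOC, 2012.
- El-Yaniv, R., Fiat, A., Karp, R., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- Kang, S., Liu, Z., and Udwani, R. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812, 2025.
- Kim, W., Iyengar, G., and Zeevi, A. Improved algorithms for multi-period multi-class packing problems with bandit feedback. ICML, 2023.
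- Kumar, R. and Kleinberg, R. Non-monotonic resource utilization in the bandits with knapsacks problem. NeurIPS, 2022.
- Patton, K. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
- Topkis, D. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Yang, J., Li, P., Islam, M. J., and Ren, S. Online allocation with replenishable budgets: Worst case and beyond. *Proc. ACM Meas. Anal. Comput. Syst.*, 2024.

## Appendix A. Missing Proofs

### A.1. Proof of Lemma 4.1

Call an overrun *repeated* if the same resource has already overrun in the same epoch. For a resource $s$, put $D_s=L_s/\ln R+H$.

**Step 1. Overruns cannot occur late.** Suppose $s$ overruns at $k$, and let $k^-$ be its previous revision. Both lie in one epoch, so $k-k^-<H$. By the definition of usable supply,

$$S_k(s)-S_{k^-}(s)\le v_{k^-+1}=TR^{-k^--1}.\tag{6}$$

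For any overrun, the left side exceeds $S_{k^-}(s)/H\ge Te^{-L_s}/R$. Thus $k^-<L_s/\ln R$, and

$$k<D_s.\tag{7}$$

Now suppose this is the $a$-th repeated overrun of $s$, counted over the whole horizon. Each earlier repeated overrun multiplied the usable supply by more than $R$ since the preceding revision. Hence $S_{k^-}(s)\ge R^{a-1}Te^{-L_s}$. The left side of (6) now exceeds $(R-1)S_{k^-}(s)\ge S_{k^-}(s)$. Therefore $R^{a+k^-}<e^{L_s}$, and

$$a+k<D_s.\tag{8}$$

**Step 2. The halving recursion.** Write $D_{(i)}=L_{r,i}/\ln R+H$ and $A_0=\lfloor D_{(g+1)}\rfloor$. By (7), only the $g$ scarcest neighbors of $r$ can overrun after block $A_0$.

Assign each block $k>A_0$ in which some neighbor has a repeated overrun to one such neighbor. Order the $p\le g$ neighbors that receive blocks as $s_1,\dots,s_p$, by their last assigned block. Let $s_i$ receive $a_i$ blocks, and put $A_i=A_{i-1}+a_i$.

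The last block assigned to $s_i$ has index at least $A_i$. By then $s_i$ has had at least $a_i$ repeated overruns. So (8) gives $a_i+A_i\le D_{s_i}$, that is,

$$A_i\le\tfrac12(A_{i-1}+D_{s_i}).$$

Unroll this recursion and give the largest weights to the largest $D_{s_i}$. Since $A_0\le D_{(i)}$ for $i\le g+1$,

$$A_p\le\sum_{i\le p}2^{-i}D_{(i)}+2^{-p}A_0\le\sum_{i\le g}2^{-i}D_{(i)}+2^{-g}D_{(g+1)}\le H+(1+2^{1-g})\frac{\Lambda_r}{\ln R}.$$

The last step uses $L_{r,g+1}\le L_{r,1}\le2\Lambda_r$.

The number $A_p$ counts blocks $1,\dots,A_0$ and all assigned blocks. Every other block counted in the lemma has a reset, or has the first overrun in an epoch of one of the $g$ scarcest neighbors. There are at most $(g+1)Q$ such blocks. ∎

### A.2. Proof of Lemma 5.4

**Step 1. Total release.** Fix $r$ and $k\le D$. Split the blocks $i\le k$ into three groups.

- *Blocks where $r$ is inactive.* These contribute at most $(D+1)T/(NH)\le QS_k(r)$ to $\sum_{i\le k}z_i(r)/c$.
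- *Blocks where $r$ is active and has overrun in the current epoch, at $i$ or earlier.* For each epoch containing such a block, let $\sigma$ be the usable supply of $r$ at the last block of that epoch not exceeding $k$. The epoch contributes at most $HR\sigma$. From one such epoch to the next, $\sigma$ grows by a factor above $1+1/H$, because a reset forecast was overrun. The total is at most $RH(H+1)S_k(r)$.
- *The remaining blocks.* Each has a reset or an overrun of a neighbor, and contributes at most $(1+1/H)S_k(r)$.

If the third group has at most $\nu$ blocks, then (5) gives

$$\sum_{i\le k}z_i(r)\le(1-1/R)\,S_k(r).\tag{9}$$

The amount $S_k(r)$ has been delivered before block $k+1$ starts.

**Step 2. Two cases.** By (2), either $\Lambda_r\le\bar\Lambda$ or $L_r\le\bar\Lambda$.

In the first case, Lemma 4.1 gives (9) for all $k\le D$. The rates (4) are affordable, so the final phase consumes at most $B_t(r)/R$ more by round $t$.

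In the second case, let $k_\circ=\lfloor\bar\Lambda/\ln R\rfloor\le D$. Since $k_\circ+1\le\nu$, inequality (9) holds for $k\le k_\circ$. After block $k_\circ+1$, only $v_{k_\circ+2}\le Te^{-\bar\Lambda}/R\le B_1(r)/R$ rounds remain. Each consumes at most one unit of $r$, whatever budget is nominally released.

In both cases, consumption of $r$ through round $t$ is at most $B_t(r)$. ∎

### A.3. Proof of Lemma 5.5

Fix rules $\pi_1,\dots,\pi_T$ that are feasible for the oracle. Revisions depend only on the schedule, so they are deterministic.

**Step 1. Blocks $0,\dots,D$.** For $t\in I_k$, label a pair $(\xi,a)$ by the last block $i\le k$ at which some resource in the support of $b_a(\xi)$ was revised. Every resource is revised at $0$, and we also use label $0$ when the support is empty. Let $\pi_t^i$ follow $\pi_t$ on pairs labeled $i$ and skip otherwise. Then $u(\pi_t)=\sum_iu(\pi_t^i)$.

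We claim that $\sum_tb(\pi_t^i)\le z_i/c$. A nonempty support with label $i$ is a clique containing a resource revised at $i$, so it contains only resources active at $i$. Let $r$ be active at $i$, and let $k\in[i,D]$ be maximal such that $r$ is not revised in $(i,k]$. After block $k$, every pair that uses $r$ has a label greater than $i$. The consumption of $r$ under label $i$ is thus at most

$$S_k(r)\le F_k(r)=F_i(r)=z_i(r)/c.$$

This proves the claim.

Label $i$ occurs only in the last $v_i$ rounds. Also $c\le1/(2R)$, so $|I_{i+1}|\ge v_i/(2R)\ge cv_i$. Hence

$$P(|I_{i+1}|,z_i)\ge c\,P(v_i,z_i/c)\ge c\sum_tu(\pi_t^i).$$

Summing over $i$ recovers a fraction $c$ of the oracle's reward in blocks $0,\dots,D$.

**Step 2. The last $v_{D+1}$ rounds.** If $C_1(r)<nh$, then $e^{-L_r}<R^{-D-1}$, so $L_r>2\Lambda$. Two such resources $r,s$ cannot be adjacent, since that would give $L_r\wedge\Lambda_r\ge L_r\wedge(L_s/2)>\Lambda$. Thus Lemma 4.3 applies.

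Divide the last $v_{D+1}$ rounds into $n$ pieces of length $Rh$. For $i<n$, let $w_i$ be the oracle's average consumption per round in piece $i$, and put $w_n=0$.

Piece $i$ ends with $(n-i)Rh$ rounds left. Period $i$ of the final phase starts with $(n-i+1)h$ rounds left. For $i<n$ the piece therefore ends before the period starts, which gives $Rh(w_1+\dots+w_i)\le RC_i$. So $w$ is affordable, and

$$\sum_ihV(y_i)\ge(1-1/e)\sum_{i<n}hV(w_i)\ge c\sum_{i<n}P(Rh,Rhw_i).$$

This recovers a fraction $c$ of the reward in all pieces but the last. The last piece has $Rh\le T/(RN)$ rounds, so by (1) it earns at most $OPT/R$. Add Step 1 and take the supremum over the oracle's rules. ∎

### A.4. Proof of Theorem 5.1

By Lemmas 5.4 and 5.5, it remains to evaluate $c$ and to sum the losses in Lemma 4.2.

As $\bar\Lambda\to\infty$, both $H$ and $\ln R$ are asymptotic to $\ln\bar\Lambda$. The terms

$$H,\qquad (g+1)Q=O(D/g+g),\qquad RH(H+1)=O(\bar\Lambda/H^2+H^2)$$

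are all $o(\bar\Lambda/\ln\bar\Lambda)$. Hence $1/c\sim\nu\sim\bar\Lambda/\ln\bar\Lambda$. On bounded ranges of $\bar\Lambda$, the value $c$ is bounded away from zero. This proves both statements about $c(1-1/R)$.

Since $\Lambda\le\ln N$, we also have $H/c=O(\bar\Lambda)=O(\sqrt N)$. In the blocks, $Z\le NH/c$ and $\sum_k\sqrt{|I_{k+1}|}=O(\sqrt T)$. In the final phase, $y_i\ge\mathbf 1/N$, so $Z\le N$, and $n\sqrt h\le\sqrt{2NT}$. These bounds give the stated additive term. ∎

### A.5. Proof of Theorem 5.2

This proof uses its own parameters. For large $\Lambda$, put $g=\lceil\sqrt{\ln\Lambda}\,\rceil$, $R=\lceil\Lambda\rceil$ and $\omega=\ln(gR)$. Let $r$ attain the maximum in (2), so that $L_r\ge\Lambda$ and $\Lambda_r\ge\Lambda$.

**Step 1. Stages.** Set $A_{g+1}=0$ and

$$A_i=\big\lfloor\tfrac12(A_{i+1}+L_{r,i}/\omega)\big\rfloor,\qquad i=g,\dots,1.$$

By induction, $A_{i+1}\le A_i\le L_{r,i}/\omega$. Unrolling the recursion gives

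$$A_1\ge\sum_{i\le g}2^{-i}L_{r,i}/\omega-2\ge(1-2^{1-g})\Lambda_r/\omega-2.$$

Let $K=A_1\wedge\lfloor\Lambda/\omega\rfloor$. Then $K\sim\Lambda/\ln\Lambda$.

Let $R^K$ divide $T$. Stage $k\in[K]$ starts with $TR^{1-k}$ rounds left and ends with $TR^{-k}$ rounds left. If $A_{i+1}<k\le A_i$, let $s_k$ be the $i$-th scarcest neighbor of $r$, and put $a_k=k-A_{i+1}$. Padded zeros receive no stages. By construction,

$$a_k+k\le2A_i-A_{i+1}\le L_{s_k}/\omega.\tag{10}$$

**Step 2. Actions and schedules.** There is one class, and the $K$ contexts are the standard basis of $\mathbb R^K$. Action $k$ deterministically

- earns $(gR)^{k-K}$,
- consumes $R^{k-1}e^{-L_r}$ of resource $r$, and
- consumes $g^kR^{a_k+k-1}e^{-L_{s_k}}$ of resource $s_k$.

All three numbers are at most $1$, by $K\le\Lambda/\omega$ and (10).

Each resource $s$ has base stock $Te^{-L_s}$. Under *schedule $k$*, at the start of each stage $i\le k$, the cumulative supply of $s_i$ is raised to $g^iR^{a_i}$ times its base stock. There are no other deliveries. In particular, $r$ is never replenished.

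Measure reward in units of $TR^{1-K}g^{-K}$. Playing action $k$ in the last $TR^{1-k}$ rounds earns $g^k$ units. It uses exactly the base stock of $r$ and $g^kR^{a_k}$ base stocks of $s_k$. So $OPT\ge g^k$ units under schedule $k$.

**Step 3. Actions played before their delivery.** Action $k$ earns $R^{-a_k}$ units per base stock of $s_k$. Suppose that exactly the deliveries of stages $1,\dots,i$ have been made, and consider the actions $k>i$.

Those with $s_k=s_i$ have $a_k\ge a_i+1$, so together they earn at most $g^i/R$. Every other neighbor used by these actions is still at its base stock, and yields at most $1/R$. At most $g$ neighbors are involved. Thus the actions $k>i$ earn at most $g\cdot g^i/R$ in total before the next delivery.

**Step 4. Averaging over schedules.** Fix a feasible policy. Let $\phi_i$ be the expected fraction of the stock of $r$ that it uses in stage $i$ under schedule $K$. Then $\sum_i\phi_i\le1$. The schedules $k\ge i$ agree through stage $i$, so $\phi_i$ is the same under all of them.

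Under schedule $k$, the policy's expected reward has three parts.

- In stage $i\le k$, the actions $1,\dots,i$ earn at most $\phi_ig^i$.
- Step 3 bounds the actions above $i$ in each stage $i<k$, and the actions above $k$ from stage $k$ onward.
- After stage $k$, only $TR^{-k}$ rounds remain, so the actions $1,\dots,k$ earn at most $g^k/R$.

The ratio of expected reward to $OPT$ is therefore at most

$$\sum_{i\le k}g^{i-k}\Big(\phi_i+\frac{g+1}{R}\Big).$$

Averaging over $k\in[K]$ shows that some schedule has ratio at most

$$\frac{g}{g-1}\Big(\frac1K+\frac{g+1}{R}\Big)=(1+o(1))\frac{\ln\Lambda}{\Lambda}.$$

The demand model does not depend on $T$, and the reward unit is proportional to $T$. An additive $o(T)$ term therefore cannot close the gap.

Finally, add to every schedule a delivery in round $T$ that makes $B_T=T\mathbf 1$. Announcing $B_T$ then reveals nothing, and the bound on the policy's reward increases by at most $1$. ∎

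### A.6. Proof of Proposition 6.1

Divide the whole horizon into $n$ periods of length $h$, for a large fixed $n$. Let $C_i$ be the supply at the start of period $i$, and run $\mathrm{Pack}(h,hy_i)$ with the rates (4). The learning loss is $o(T)$.

Delay the oracle by one period and drop its last period. Its rates become affordable, and by (1) it loses at most $(N/n)\,OPT$. Lemma 4.3 gives the first claim as $n\to\infty$.

For the second claim, let $\ell_i$ be the total length of the periods that start with $\beta_t\in[2^i,2^{i+1})$. If $\ell_i>0$, the delayed oracle earns at most

$$P(\ell_i,2^{i+1}B_1)\le4P(\ell_i,2^{i-1}B_1)$$

in those periods. Spending $2^{i-1}B_1$ evenly over them, for each such $i$, is affordable. These rates and the rates (4) are all multiples of $B_1$. Step 2 of Section B.2 now applies to the scalar concave function $y\mapsto V(yB_1)$, whose supergradients can be chosen nonincreasing. ∎

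## Appendix B. Technical Lemmas

We use the following result of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11).

**Lemma B.1.** *Let $Y_t=\theta^\top X_t+\eta_t$, with $X_t$ predictable and $\eta_t$ conditionally $\sigma$-sub-Gaussian. Put $M_t=I+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t=M_t^{-1}\sum_{s\le t}X_sY_s$. With probability at least $1-\delta$, for all $t$,*

$$\|\hat\theta_t-\theta\|_{M_t}\le\|\theta\|_2+\sigma\sqrt{\ln\det M_t+2\ln(1/\delta)}.$$

*Moreover, $\sum_{s\le t}\big(1\wedge\|X_s\|^2_{M_{s-1}^{-1}}\big)\le2\ln\det M_t$ always holds.*

### B.1. Proof of Lemma 4.2

Replace $z$ by $z\wedge\ell\mathbf 1$, which leaves $P$ unchanged. Scale down each resource so that all budgets equal $\ell/Z$. If $\ell/Z<1$, skipping every round meets the bound, so assume $\ell/Z\ge1$. Write $\mathcal E=d\sqrt{J\ell}\,\ln(2mJ\ell)$.

**Step 1. Confidence bounds.** For each class, regress the reward and each consumption coordinate on the chosen contexts. Lemma B.1 applies with $\sigma=1/2$, parameter norm at most $\sqrt d$, $\det M_t\le(1+\ell)^d$, and $\delta=1/(J(m+1)\ell)$.

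Let $\tilde u_{a,t}$ be the resulting upper confidence bound on the reward, and $\tilde b_{a,t}$ the lower bound on consumption. Both are clipped to $[0,1]$, and both are zero for $a=0$. With probability at least $1-1/\ell$, all these bounds are valid. On that event, Cauchy–Schwarz and the second part of Lemma B.1 show that their errors at the chosen actions sum to $O(\mathcal E)$, in every coordinate. The failure event contributes $O(Z)$ to the expectations below.

**Step 2. The policy.** Run exponential weights on the experts $0,e_1,\dots,e_m$ with gain vectors $\tilde b_{a_t,t}-\mathbf 1/Z$. Let $\lambda_t$ be its mixture, and play

$$a_t\in\arg\max_a\big(\tilde u_{a,t}-Z\lambda_t^\top\tilde b_{a,t}\big).$$

Stop after the first round $\tau$ in which some realized total exceeds $\ell/Z-1$, with $\tau=\ell$ if there is none. The budget is never exceeded.

**Step 3. The reward.** Fix a rule $\pi$ with $Zb(\pi)\le\mathbf 1$. Comparing $a_t$ with $\pi$, and using that $\xi_t$ is independent of the past, gives

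$$\mathbb E\sum_{t\le\tau}\tilde u_{a_t,t}\ge u(\pi)\,\mathbb E\tau+\mathbb E\sum_{t\le\tau}\lambda_t^\top(Z\tilde b_{a_t,t}-\mathbf 1)-O(Z).$$

By the regret bound of exponential weights, the last sum is at least

$$0\vee\max_r\Big(Z\sum_{t\le\tau}\tilde b_{a_t,t}(r)-\tau\Big)-O\big(Z\sqrt{\ell\ln(m+1)}\big).$$

By Step 1 and Azuma's inequality, the largest difference over $r$ between $\sum_{t\le\tau}\tilde b_{a_t,t}(r)$ and the realized total has expectation $O(\mathcal E)$. If $\tau<\ell$, some realized total exceeds $\ell/Z-1$. The last display therefore has expectation at least $\ell-\mathbb E\tau-O(Z\mathcal E)$.

Since $u(\pi)\le1$, Step 1 shows that the expected reward is at least $\ell\,u(\pi)-O(Z\mathcal E)$. Take the supremum over $\pi$. ∎

### B.2. Proof of Lemma 4.3

Affordability follows from

$$h\sum_{k\le i}y_k=\sum_{k\le i}\frac{i-k+1}{n-k+1}\,(C_k-C_{k-1})\le C_i.$$

For $r\notin U$ we have $y_i(r)\ge1$. Dropping the constraints of these resources leaves $V(y_i)$ unchanged and can only increase $V(w_i)$. We may thus assume that each action uses at most one resource.

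**Step 1. Monotone prices.** This is the lattice argument of Topkis (1978). For $\lambda\ge0$, let

$$\Phi(\lambda)=\sup_{y\ge0}\{V(y)-\lambda^\top y\}=\mathbb E\max_a\{u_a(\xi)-\lambda^\top b_a(\xi)\}.$$

The supergradients of $V$ at $y>0$ are the minimizers of $\Phi(\lambda)+\lambda^\top y$ over $\lambda\ge0$.

Each action involves at most one coordinate. So the inner maximum at $\lambda\wedge\lambda'$ equals the larger of the maxima at $\lambda$ and $\lambda'$, and the maximum at $\lambda\vee\lambda'$ is at most the smaller. Hence

$$\Phi(\lambda\wedge\lambda')+\Phi(\lambda\vee\lambda')\le\Phi(\lambda)+\Phi(\lambda').$$

For $y\le y'$ we also have $(\lambda\wedge\lambda')^\top y'+(\lambda\vee\lambda')^\top y\le\lambda'^\top y'+\lambda^\top y$. Add these two inequalities. If $\lambda$ and $\lambda'$ are supergradients at $y$ and $y'$, it follows that $\lambda\wedge\lambda'$ is a supergradient at $y'$.

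**Step 2. A differential inequality.** For $\zeta>0$, let $\Gamma(\zeta)=\sum_i\zeta V(y_i/\zeta)$. This function is concave, with $\Gamma(0+)=0$. Fix a point $\zeta$ where it is differentiable. By Step 1, choose supergradients $\lambda_1\ge\dots\ge\lambda_n\ge0$ at the points $y_i/\zeta$.

For all $\zeta'>0$ we have $\Gamma(\zeta')\le\sum_i(\zeta'\Phi(\lambda_i)+\lambda_i^\top y_i)$, with equality at $\zeta$. Hence $\Gamma'(\zeta)=\sum_i\Phi(\lambda_i)$.

Summation by parts with the affordability of $w$, followed by (4) and the supergradient inequality, gives

$$\begin{aligned}\sum_i\lambda_i^\top w_i&\le\frac1h\sum_i\lambda_i^\top(C_i-C_{i-1})=\sum_i(n-i+1)\,\lambda_i^\top(y_i-y_{i-1})\\&\le\zeta\sum_i(n-i+1)\big[V(y_i/\zeta)-V(y_{i-1}/\zeta)\big]\le\Gamma(\zeta).\end{aligned}$$

Since $V(w_i)\le\Phi(\lambda_i)+\lambda_i^\top w_i$, we obtain $\sum_iV(w_i)\le\Gamma'(\zeta)+\Gamma(\zeta)$ for almost every $\zeta$. Multiplying by $e^\zeta$ and integrating over $(0,1]$ yields

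$$\sum_iV(y_i)=\Gamma(1)\ge(1-1/e)\sum_iV(w_i).\qquad∎$$
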